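# Pinsker's bound for kernel density estimation on Cartan–Hadamard manifolds of dimension at most five

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** primary 62G07; secondary 62C20, 53C20, 58J50

**Keywords:** Exponential map; Geodesic flow; Kernel density estimator; Nonpositive curvature; Pinsker constant; Relative efficiency

**Abstract.** Density estimation is studied on a complete, simply connected manifold of nonpositive sectional curvature and dimension $2\le m\le5$. We treat Sobolev classes of every order $s>0$, defined by differentiation along geodesics, and the class defined by the $L_2$-norm of the Laplacian. For every sample size, the minimax mean integrated squared error is at most Pinsker's Euclidean expression. No lower curvature bound is assumed, and there is no condition on the support or the tails of the density. A matching asymptotic lower bound gives the exact minimax constant. In the same dimensions, the asymptotic result extends to complete manifolds with curvature bounded above and positive injectivity radius. Over nonnegatively curved manifolds, by contrast, the risk at a fixed sample size is unbounded. The upper bounds remain open for $m\ge6$.

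## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$ on a complete Riemannian manifold $(M,g)$ of dimension $m$. For compact $M$, estimators of $f$ were constructed by Hendriks [12] and Pelletier [18]. Kim and Park [14] placed the kernel on the tangent space of a complete manifold and expanded the bias and variance in terms of curvature. One of their aims was to learn how the accuracy of estimation depends on the sign of the curvature.

We take up this question for the minimax risk on the whole manifold. Earlier work leaves two gaps.

- The expansions in [14] hold at a fixed point as the bandwidth tends to zero, and the minimax rates there concern a fixed compact cube. Global rates are known on symmetric spaces [2,3], and on spaces with regular volume growth and Gaussian heat kernel bounds [7]. A rate with an unspecified constant does not tell us which of two manifolds is harder.
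- Exact constants go back to Pinsker [19]. See [10,20,9] for densities in flat spaces, and [15,13,1] for Gaussian models on spheres, compact manifolds and bounded domains. These results use Fourier analysis or Weyl's law, so the space must look flat at the scale of the bandwidth. If the curvature is unbounded, every bandwidth has regions where this fails, and the density may live in those regions.

A complete, simply connected manifold of nonpositive sectional curvature is called a *Cartan–Hadamard manifold*. Our main result is that on every such manifold with $2\le m\le5$, and for every $n$, there is a kernel estimator with

$$
\sup_{|f|_s\le L}E\|\widehat f_n-f\|_{L_2}^2\le P_{m,s}\,L^{2m/(2s+m)}\,n^{-2s/(2s+m)}. \tag{1}
$$

Here $|f|_s$ is the Sobolev seminorm of Section 2, for example $|f|_1=\|\nabla f\|_{L_2}$, and $P_{m,s}$ is Pinsker's constant for $\mathbb R^m$. For $s=2$ one may also use $\|\Delta f\|_{L_2}$. In these dimensions Euclidean space is therefore asymptotically the hardest Cartan–Hadamard manifold, even if the manifold is allowed to change with $n$. We also find the exact limit of the normalized risk on each fixed manifold.

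The construction starts from kernels on the tangent space, as in [14], divided by the volume density $\theta$, as in [18].

**Definition 1.** For $s>0$ let

$$
k_s(v)=(2\pi)^{-m}\int_{\mathbb R^m}(1-|\eta|^{2s})_+\,e^{i\langle\eta,v\rangle}d\eta .
$$

This function is radial, so it is defined on every tangent space. On a Cartan–Hadamard manifold, the *pilot kernel* and the *pilot estimator* with bandwidth $h>0$ are

$$
T_{s,h}(p,y)=\frac{1}{h^m\theta(p,y)}\,k_s\Big(\frac1h\exp_p^{-1}y\Big),\qquad
\widetilde f_{n,s,h}(p)=\frac1n\sum_{i=1}^nT_{s,h}(p,X_i). \tag{2}
$$

Since $\theta\ge1$, the pilot estimator obeys the Euclidean variance bound. The difficulty is to obtain the sharp bound for the bias. We prove a one-sided inequality for the quadratic form of $T_{s,h}$, using the geodesic flow. This inequality provides a linear correction of the pilot estimators which has the Euclidean bias bound and keeps the variance bound.

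The combination of Liouville's theorem with $\theta\ge1$ is familiar from Croke's work on the isoperimetric inequality [8]. The relation between positive definite functions on $\mathbb R$ and radial functions on $\mathbb R^m$ is the one underlying Matheron's turning bands [16].

Section 2 contains the bounds for bias and variance, and an eigenvalue inequality that follows from the same argument. Section 3 treats the minimax risk and the relative efficiency. The geometric facts we use are listed in Appendix A, and the theorems are proved in Appendix B.

## 2. Nonasymptotic behavior

Manifolds are smooth, connected, complete and without boundary, and $m\ge2$. Functions on $M$ are real. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for Hilbert space norms and inner products, in particular those of $L_2(M)=L_2(M,dV_g)$. Let $\sigma_p$ be the uniform probability measure on the unit sphere $\mathcal E_p\subset T_p(M)$.

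For $u\in L_2(M)$, the correlation of $u$ along geodesics is

$$
C_u(t)=\int_M\int_{\mathcal E_p}u(p)\,u(\exp_pt\xi)\,d\sigma_p(\xi)\,dV_g(p)=\int_{\mathbb R}e^{it\tau}d\nu_u(\tau), \tag{3}
$$

where $\nu_u$ is a symmetric positive measure of mass $\|u\|^2$ (Appendix A). For $s>0$ put

$$
|u|_s^2=\frac1{c_s}\int|\tau|^{2s}d\nu_u(\tau),\qquad c_s=\int_{\mathbb S^{m-1}}|\xi_1|^{2s}d\sigma(\xi). \tag{4}
$$

This is a Hilbertian seminorm on the space where it is finite. On $\mathbb R^m$ it is the usual seminorm $\|(-\Delta)^{s/2}u\|$. If $s$ is an integer and $u\in C_c^\infty(M)$, then

$$
|u|_s^2=\frac1{c_s}\int_M\int_{\mathcal E_p}\big(\nabla^su(\xi,\dots,\xi)\big)^2d\sigma_p(\xi)\,dV_g(p).
$$

In particular $|u|_1=\|\nabla u\|$ and $|u|_2^2=\frac13\|\Delta u\|^2+\frac23\|\nabla^2u\|^2$. Hölder's inequality gives

$$
|u|_s\le C(m,r,s)\,\|u\|^{1-s/r}|u|_r^{s/r},\qquad 0<s\le r. \tag{5}
$$

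Throughout the paper, $N$ is one of the following seminorms:

$$
N(u)=|u|_s\ \text{ with } s>0,\qquad\text{or}\qquad N(u)=\|\Delta u\|\ \text{ with } s=2. \tag{6}
$$

With $\omega_{m-1}$ denoting the area of $\mathbb S^{m-1}$, the Euclidean constants are

$$
\begin{aligned}
b_s&=(2\pi)^{-m}\int|\eta|^s(1-|\eta|^s)_+\,d\eta=\frac{\omega_{m-1}\,s}{(2\pi)^m(m+s)(m+2s)},\\
a_s&=(2\pi)^{-m}\int(1-|\eta|^s)_+^2\,d\eta=\frac{2s}m\,b_s,\qquad
P_{m,s}=\frac{2s+m}{m}\,b_s^{2s/(2s+m)} .
\end{aligned} \tag{7}
$$

A positive definite function on the line need not stay positive definite when it is extended radially to $\mathbb R^m$. The first lemma shows that one consequence of positive definiteness survives up to dimension five.

**Lemma 1.** *Let $2\le m\le5$ and $s>0$. Let $C(t)=\int e^{it\tau}d\nu(\tau)$ for a finite symmetric positive measure $\nu$ on $\mathbb R$, and suppose that $v\mapsto C(|v|)$ is integrable on $\mathbb R^m$. Then*

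$$
C(0)\le\int_{\mathbb R^m}k_s(v)\,C(|v|)\,dv+\frac1{c_s}\int|\tau|^{2s}d\nu(\tau). \tag{8}
$$

**Proof.** Suppose first that $C$ is a Schwartz function. Since $C$ is even, $C(|v|)$ is a Schwartz function on $\mathbb R^m$. Hence

$$
C(|v|)=\int_{\mathbb R^m}e^{i\langle\eta,v\rangle}W(|\eta|^2)\,d\eta
$$

for a real, continuous, rapidly decreasing function $W$, which may change sign. Taking $v$ on the first coordinate axis shows that $\nu$ is the first marginal of $W(|\eta|^2)d\eta$. For $\beta>-1$ and $y\ge0$ put

$$
I_\beta(y)=\int_y^\infty W(x)(x-y)^\beta dx .
$$

In polar coordinates on $\mathbb R^{m-1}$, the marginal density at $\tau$ is a positive multiple of $I_{\beta_0}(\tau^2)$, where $\beta_0=(m-3)/2$. Therefore $I_{\beta_0}\ge0$. For $\beta>\beta_0$, the beta integral shows that $I_\beta(y)$ is a positive multiple of $\int_y^\infty(x-y)^{\beta-\beta_0-1}I_{\beta_0}(x)dx$. Thus

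$$
I_0\ge0\ \text{ if } m\le3,\qquad I_1\ge0\ \text{ if } m\le5. \tag{9}
$$

Put $\gamma=m/2-1$ and $G(x)=x^\gamma(x^s-1)_+$. This function is nondecreasing, so for $m\le3$ we have $\int WG\,dx=\int I_0\,dG\ge0$.

For $m=4,5$ we have $\gamma\ge1$, and $G$ is convex. Indeed, $G'$ jumps upwards at $1$, and for $x>1$,

$$
G''(x)=(\gamma+s)(\gamma+s-1)x^{\gamma+s-2}-\gamma(\gamma-1)x^{\gamma-2}>0 .
$$

Hence $G(x)=\int(x-y)_+\,dG'(y)$ and $\int WG\,dx=\int I_1\,dG'\ge0$.

In both cases, polar coordinates give

$$
0\le\int W(|\eta|^2)(|\eta|^{2s}-1)_+\,d\eta=\int W(|\eta|^2)\big\{|\eta|^{2s}-1+(1-|\eta|^{2s})_+\big\}d\eta .
$$

The three terms on the right are $c_s^{-1}\int|\tau|^{2s}d\nu$, $-C(0)$ and $\int k_s(v)C(|v|)dv$. This proves (8) for Schwartz functions.

In general we may assume that the moment in (8) is finite. Apply the result to $e^{-\varepsilon t^2}\int_{|\tau|\le R}e^{it\tau}d\nu(\tau)$. The corresponding measure is the restriction of $\nu$ to $[-R,R]$, convolved with a centered Gaussian of variance $2\varepsilon$. Let $R\to\infty$ and then $\varepsilon\to0$. Since $k_s$ is bounded, all terms converge by dominated convergence. □

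For $u\in L_1(M)$ write $T_{s,h}u=\int_MT_{s,h}(\cdot,y)u(y)\,dV_g(y)$.

**Lemma 2.** *Let $M$ be a Cartan–Hadamard manifold with $2\le m\le5$, and let $s,h>0$. Then*

$$
\|T_{s,h}(\cdot,y)\|^2\le(2\pi)^{-m}\int(1-h^{2s}|\eta|^{2s})_+^2\,d\eta\qquad\text{for all }y\in M, \tag{10}
$$

*and for all $u\in L_1(M)\cap L_2(M)$,*

$$
\|u\|^2\le\langle u,T_{s,h}u\rangle+h^{2s}|u|_s^2 . \tag{11}
$$

**Proof.** The function $\theta$ is symmetric and at least $1$. Normal coordinates at $y$ give

$$
\|T_{s,h}(\cdot,y)\|^2=\int_{T_y(M)}\frac{h^{-2m}k_s(v/h)^2}{\theta(y,\exp_yv)}\,dv\le h^{-m}\int k_s(v)^2dv . \tag{12}
$$

Plancherel's formula now gives (10). In particular $T_{s,h}$ maps $L_1(M)$ into $L_2(M)$.

Normal coordinates at $p$ give

$$
\int_{\mathbb R^m}|C_u(|v|)|\,dv\le\iint\frac{|u(p)u(y)|}{\theta(p,y)}\,dV_g(y)\,dV_g(p)\le\|u\|_{L_1}^2 .
$$

The same substitution yields $\langle u,T_{s,h}u\rangle=\int k_s(v)C_u(h|v|)\,dv$. Now apply Lemma 1 to $C(t)=C_u(ht)$. □

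The next lemma turns an inequality between norms into a linear identity. It is related to the optimality of linear recovery methods in Hilbert spaces [17], and we claim no novelty for it. A contraction is a linear operator of norm at most one.

**Lemma 3.** *Let $J,A,B$ be linear maps from a real vector space $\mathcal D$ into real Hilbert spaces $H,H_1,H_2$. Suppose that $\|Ju\|\le\|Au\|+\|Bu\|$ for all $u\in\mathcal D$. Then there are contractions $U_i:H_i\to H$ such that $J=U_1A+U_2B$.*

**Proof.** The contractions form a compact set in the weak operator topology. Hence the maps $U_1A+U_2B$ form a convex set which is compact for pointwise weak convergence. Suppose that $J$ is not in this set. By the Hahn–Banach theorem, there is a functional $\Lambda(S)=\sum_{i=1}^r\langle Su_i,e_i\rangle$ such that

$$
\Lambda(J)>\Lambda(U_1A+U_2B)\quad\text{for all contractions }U_1,U_2 .
$$

We may take the $e_i$ to be orthonormal. Let $F$ be their span, and define $Y:F\to\mathcal D$ by $Ye_i=u_i$. On $F$ put

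$$
S_1=\{(AY)^*AY\}^{1/2},\qquad S_2=\{(BY)^*BY\}^{1/2}.
$$

The polar decomposition provides contractions with $U_1AY=S_1$ and $U_2BY=S_2$. Therefore $\Lambda(J)>\operatorname{tr}S_1+\operatorname{tr}S_2$.

Two positive semidefinite matrices can be diagonalized simultaneously by congruence. So $F$ has a basis $(w_i)$ with $S_1=\sum\alpha_iw_iw_i^T$ and $S_2=\sum\beta_iw_iw_i^T$, where $\alpha_i,\beta_i\ge0$. Let $(x_i)$ be the dual basis. Then $S_1x_i=\alpha_iw_i$ and $S_2x_i=\beta_iw_i$, so

$$
\Lambda(J)=\sum_i\langle JYx_i,w_i\rangle\le\sum_i\big(\|S_1x_i\|+\|S_2x_i\|\big)\|w_i\|=\operatorname{tr}S_1+\operatorname{tr}S_2 .
$$

This is a contradiction. □

**Theorem 1.** *Let $M$ be a Cartan–Hadamard manifold with $2\le m\le5$, and let $N$ be as in (6). For every $h>0$ there is a kernel $K_h$ on $M\times M$, depending only on $M$, $N$ and $h$, with the following property. For every $n\ge1$ and every density $f\in L_2(M)$, the estimator $\widehat f_n=n^{-1}\sum_{i=1}^nK_h(\cdot,X_i)$ satisfies*

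$$
\|E\widehat f_n-f\|\le h^sN(f),\qquad E\|\widehat f_n-E\widehat f_n\|^2\le\frac{a_s}{nh^m}. \tag{13}
$$

**Remark 1.** For $N(u)=\|\Delta u\|$ the estimator is explicit. By (11) with $s=1$, the operator $T_{1,h}-h^2\Delta$ does not decrease $L_2$-norms on $\{u\in L_1\cap L_2:\Delta u\in L_2\}$. Let $U$ be its inverse, extended continuously to the closure of the range and by zero on the orthogonal complement. Then $U$ is a contraction, and one may take $\widehat f_n=U\widetilde f_{n,1,h}$. In other words, one solves

$$
(T_{1,h}-h^2\Delta)\widehat f_n=\widetilde f_{n,1,h}
$$

by least squares. The bias is exactly $h^2U\Delta f$. For $N=|\cdot|_s$ the estimator combines pilot estimators at all bandwidths from $h$ upwards, and Lemma 3 gives the combination only as an existence statement. □

**Remark 2.** If the sectional curvature is at most $-\kappa^2<0$, then $1/\theta(y,\exp_yv)\le(\kappa|v|/\sinh\kappa|v|)^{m-1}$ in (12). The variance bound in (13) then improves strictly for every $h$, with the same bias bound. □

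**Remark 3.** The restriction $m\le5$ enters only through (9). For $m\ge6$ the functions $(x-y)_+^{(m-3)/2}$ are continuously differentiable in $x$, and no positive mixture of them has the corner of $G$. We do not know whether Theorem 1 holds in those dimensions. □

Lemma 2 also gives an inequality of Berezin's type. Such inequalities are classical in Euclidean space [4] and have analogues on homogeneous spaces [22]. Here the manifold need not have any symmetry.

**Corollary 1.** *Let $\Omega$ be a bounded open subset of a Cartan–Hadamard manifold with $2\le m\le5$, and let $\lambda_j$ be its Dirichlet eigenvalues. Then*

$$
\sum_j(\lambda-\lambda_j)_+^2\le a_2\,V_g(\Omega)\,\lambda^{2+m/2}\qquad\text{for all }\lambda>0 .
$$

**Proof.** Let $e_j$ be orthonormal eigenfunctions, extended by zero, and put $h=\lambda^{-1/2}$. By (11), $(1-h^2\lambda_j)_+\le\|T_{1,h}e_j\|$. Bessel's inequality and (10) give

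$$
\sum_j\|T_{1,h}e_j\|^2\le\int_\Omega\|T_{1,h}(\cdot,y)\|^2dV_g(y)\le a_2h^{-m}V_g(\Omega).\qquad\square
$$

The constant $a_2$ is the one in Weyl's law for this sum, so it cannot be lowered.

## 3. The exact constant of $L_2(M)$-convergence

Let $\mathcal P$ be the set of continuous probability densities in $L_2(M)$. Define

$$
\Sigma(L)=\{f\in\mathcal P:N(f)\le L\},\qquad
R_n(M,L)=\inf_{\widehat f_n}\sup_{f\in\Sigma(L)}E\|\widehat f_n-f\|^2,
$$

where the infimum is over all estimators. Part of the radius $L$ may be used up by the requirement that $f$ have mass one. We therefore put

$$
L_0=\inf_{f\in\mathcal P}N(f)
$$

and assume that $L>L_0$. In the principal cases this correction vanishes.

**Lemma 4.** *We have $L_0=0$ in each of the following cases.*

1. *$M$ is compact.*
2. *$M$ contains infinitely many disjoint isometric copies of some ball, as do $\mathbb R^m$ and hyperbolic space.*
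3. *$M$ is a Cartan–Hadamard manifold, and either $N=|\cdot|_s$ with $s\le1$ or $N=\|\Delta\cdot\|$.*

**Proof.** In case 1 take the uniform density. In case 2 average $q$ disjoint copies of a smooth compactly supported density. For this average $f$, the quantities $\|f\|^2$, $\|\Delta f\|^2$ and $|f|_r^2$ with $r$ an integer are $O(1/q)$. Now use (5).

In case 3 fix $o\in M$, and put $u_R=(R-d(o,\cdot))_+$ and $I(R)=\int u_R\,dV_g$. Then $I'(R)=\|\nabla u_R\|^2$ is the volume of the ball of radius $R$. Since $\int_1^\infty I'/I^2\,dR<\infty$, the densities $u_R/I(R)$ have gradients tending to zero in $L_2$ along a sequence $R\to\infty$. Their squared $L_2$-norms are at most $R/I(R)\to0$. By (5), this settles $s\le1$.

For the Laplacian put $F(R)=\|u_R\|^2$, so that $F''=2\|\nabla u_R\|^2$. Let $w=e^{t\Delta}u_R$ with $t=F/F''$. This function is smooth, nonnegative and integrable, and the spectral theorem gives

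$$
R\int w\,dV_g\ge\langle w,u_R\rangle\ge F-t\|\nabla u_R\|^2=F/2,\qquad\|\Delta w\|\le F^{1/2}/t .
$$

Hence $L_0\le2RF''/F^{3/2}$. Since $\theta\ge1$, we have $F\ge cR^4$ for $R\ge1$. If $L_0>0$, it follows that $F''\ge c'F^{5/4}$. Multiplying by $F'>0$ and integrating gives $F'\ge c''F^{9/8}$ for large $R$. Then $F$ becomes infinite at a finite $R$, which is impossible. □

The upper bound holds for every sample size.

**Theorem 2.** *Let $M$ be a Cartan–Hadamard manifold with $2\le m\le5$, let $N$ be as in (6), and let $L>L_0$. For every $n\ge1$,*

$$
R_n(M,L)\le P_{m,s}\,(L^2-L_0^2)^{m/(2s+m)}\,n^{-2s/(2s+m)} .
$$

The lower bound needs no assumption on curvature or dimension.

**Theorem 3.** *Let $M$ be any complete manifold, let $N$ be as in (6), and let $L>L_0$. Then*

$$
\liminf_{n\to\infty}n^{2s/(2s+m)}R_n(M,L)\ge P_{m,s}\,(L^2-L_0^2)^{m/(2s+m)} .
$$

For the exact limit, the Cartan–Hadamard assumption can be relaxed.

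**Theorem 4.** *Let $M$ be complete with $2\le m\le5$. Suppose that its sectional curvature is bounded above and its injectivity radius is positive. For $N$ as in (6) and $L>L_0$,*

$$
\lim_{n\to\infty}n^{2s/(2s+m)}R_n(M,L)=P_{m,s}\,(L^2-L_0^2)^{m/(2s+m)} .
$$

Theorem 2 has no counterpart for the opposite sign of curvature, and it fails without simple connectivity.

**Theorem 5.** *Fix $m\ge2$, $n\ge1$, $L>0$ and $N$ as in (6). Then $R_n(M,L)$ is unbounded over complete metrics of nonnegative sectional curvature on $\mathbb R^m$. It is also unbounded over complete flat manifolds of dimension $m$.*

**Remark 4.** For $2\le m\le5$, Theorems 2 and 3 and Lemma 4 imply

$$
\lim_{n\to\infty}\frac{\sup_MR_n(M,L)}{R_n(\mathbb R^m,L)}=1,
$$

where $M$ ranges over the $m$-dimensional Cartan–Hadamard manifolds with $L_0<L$. □

Finally, we compare our estimator with that of [14], taking $N(f)=\|\Delta f\|$. For a nonnegative radial kernel $K$ of mass one, the asymptotic mean integrated squared error used there is

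$$
\mathrm{AMISE}(K,h)=\frac{h^4}4\Big(\int v_1^2K(v)\,dv\Big)^2\|\Delta f\|^2+\frac1{nh^m}\int K(v)^2dv .
$$

The best such kernel is Epanechnikov's, which is proportional to $(1-|v|^2)_+$. For it,

$$
\int v_1^2K\,dv=\frac1{m+4},\qquad\int K^2dv=\frac{2m(m+2)}{(m+4)\,\omega_{m-1}} .
$$

Dividing the optimized bound of Theorem 1 by the optimized AMISE gives

$$
\frac{\min_h\{h^4\|\Delta f\|^2+a_2/(nh^m)\}}{\min_{K,h}\mathrm{AMISE}(K,h)}
=\left\{\frac{(m/2+2)^{m/2}}{\Gamma(m/2+2)^2}\right\}^{4/(m+4)} .
$$

For $m=2,3,4,5$ this is approximately $0.83$, $0.74$, $0.67$ and $0.60$. Our estimator may take negative values, but replacing it by its positive part does not increase the risk.

## Appendix A. The geodesic flow and the volume density

General references for this appendix are [5,6].

On a complete manifold, the geodesic flow $\varphi_t$ on the unit tangent bundle $SM$ is defined for all $t$. By Liouville's theorem it preserves the measure $d\sigma_p\,dV_g(p)$. Composition with $\varphi_t$ is therefore a unitary group $e^{it\mathcal X}$ on $L_2(SM)$, with $\mathcal X$ self-adjoint. Let $\pi:SM\to M$ be the projection. The measure $\nu_u$ in (3) is the spectral measure of $\mathcal X$ at $u\circ\pi$, and it is symmetric because $C_u$ is real. Thus

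$$
|u|_s=c_s^{-1/2}\big\||\mathcal X|^s(u\circ\pi)\big\| . \tag{14}
$$

If $u$ and $\Delta u$ belong to $L_2(M)$, then $u$ is in the Sobolev space $H^1(M)$ and $\|\nabla u\|^2=-\langle u,\Delta u\rangle$; see [21]. Hence

$$
|u|_1^2\le\|u\|\,\|\Delta u\| . \tag{15}
$$

When $d(p,y)$ is less than the injectivity radius, $\theta(p,y)$ denotes the Jacobian of $\exp_p$ at $\exp_p^{-1}y$. Thus $dV_g(y)=\theta(p,y)\,dv$ for $y=\exp_pv$. It satisfies $\theta(p,y)=\theta(y,p)$. On a Cartan–Hadamard manifold each $\exp_p$ is a diffeomorphism, so $\theta$ is defined everywhere.

Write $d=d(p,y)$. Günther's comparison theorem gives

$$
\theta(p,y)\ge
\begin{cases}
(\sinh\kappa d/\kappa d)^{m-1}&\text{if the sectional curvature is at most }-\kappa^2,\\
1&\text{if it is at most }0,\\
(\sin\kappa d/\kappa d)^{m-1}&\text{if it is at most }\kappa^2\text{ and }d<\pi/\kappa .
\end{cases} \tag{16}
$$

## Appendix B. Proofs of the theorems

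**Proof of Theorem 1.** Let $\mathcal D=\{u\in L_1\cap L_2:N(u)<\infty\}$. Put $Bu=h^sc_s^{-1/2}|\mathcal X|^s(u\circ\pi)$ or $Bu=h^2\Delta u$, according to the choice in (6), and regard the target as a real Hilbert space. Then $\|Bu\|=h^sN(u)$.

We shall construct a separable Hilbert space $H_1$ and a measurable map $\Phi:M\to H_1$ such that, with $Au=\int\Phi(y)u(y)\,dV_g(y)$,

$$
\sup_y\|\Phi(y)\|^2\le a_sh^{-m},\qquad\|u\|\le\|Au\|+\|Bu\|\quad(u\in\mathcal D). \tag{17}
$$

For the Laplacian, take $H_1=L_2(M)$ and $\Phi(y)=T_{1,h}(\cdot,y)$. The first part of (17) is (10). The second follows from (11), (15) and the Cauchy–Schwarz inequality.

For $N=|\cdot|_s$, let $\mu=\frac14\delta_1+\frac38z^{-1/2}dz$, a probability measure on $(0,1]$. Taylor's formula at $\lambda=1$, with the remainder written in terms of the third derivative, gives

$$
(1-\sqrt\lambda)_+^2=\int(1-\lambda/z)_+^2\,d\mu(z),\qquad\lambda\ge0 . \tag{18}
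$$

Put $h_z=hz^{-1/(2s)}$, $H_1=L_2(\mu\otimes V_g)$ and $\Phi(y)(z,p)=T_{s,h_z}(p,y)$. By (10) and (18),

$$
\|\Phi(y)\|^2\le(2\pi)^{-m}\iint\Big(1-\frac{h^{2s}|\eta|^{2s}}z\Big)_+^2d\mu(z)\,d\eta
=(2\pi)^{-m}\int(1-h^s|\eta|^s)_+^2\,d\eta=a_sh^{-m}.
$$

Now let $\|u\|=1$ and $\lambda=h^{2s}|u|_s^2$. Inequality (11) at bandwidth $h_z$ gives $\|T_{s,h_z}u\|\ge(1-\lambda/z)_+$. Squaring and using (18), we obtain

$$
\|Au\|\ge(1-\sqrt\lambda)_+\ge1-\|Bu\| .
$$

This proves (17).

By Lemma 3 there are contractions $U_1,U_2$ with values in $L_2(M)$ such that $u=U_1Au+U_2Bu$ on $\mathcal D$. Define $K_h(\cdot,y)=U_1\Phi(y)$. For every density $f$,

$$
E\|\widehat f_n-E\widehat f_n\|^2\le\frac1nE\|\Phi(X_1)\|^2\le\frac{a_s}{nh^m}.
$$

If $N(f)<\infty$, then

$$
E\widehat f_n-f=U_1Af-f=-U_2Bf, \tag{19}
$$

which has norm at most $h^sN(f)$. □

**Proof of Theorem 2.** We keep the notation of the preceding proof. The set $B\Sigma(L)$ is convex. Let $w_0$ be the element of least norm in its closure, so that $\|w_0\|=h^sL_0$. For $f\in\Sigma(L)$ we have $\langle Bf-w_0,w_0\rangle\ge0$. Hence

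$$
\|Bf-w_0\|^2\le h^{2s}Q,\qquad Q=L^2-L_0^2 .
$$

By (19), the estimator $\widehat f_n+U_2w_0$ has risk at most $Qh^{2s}+a_s/(nh^m)$. Choose

$$
h=\{b_s/(nQ)\}^{1/(2s+m)} . \tag{20}
$$

By (7), the bound becomes $\frac{2s+m}mQh^{2s}=P_{m,s}Q^{m/(2s+m)}n^{-2s/(2s+m)}$. The same computation with $w_0=0$ and $Q=L^2$ proves (1). □

**Proof of Theorem 3.** We use Pinsker's prior on small coordinate cubes, together with the van Trees inequality.

Fix $f_0\in\mathcal P$ with $N(f_0)<L$, and fix $0<Q<L^2-N(f_0)^2$. Define $h$ by (20). It suffices to prove

$$
\liminf_{n\to\infty}h^{-2s}R_n(M,L)\ge\frac{2s+m}m\,Q, \tag{21}
$$

because $Q$ can be taken arbitrarily close to $L^2-L_0^2$.

We use two auxiliary parameters, a small $\varepsilon>0$ and a large $\ell$. The symbols $O$ and $o$ refer to $n\to\infty$ with $\varepsilon$ and $\ell$ fixed. We write $\delta$ for any quantity that tends to zero when first $n\to\infty$, then $\ell\to\infty$, and then $\varepsilon\to0$.

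*Step 1: an orthonormal system.* Choose a real $\chi\in C_c^\infty((0,1+\varepsilon)^m)$ with $\sum_{j\in\mathbb Z^m}\chi(x+j)^2=1$. Put $\eta_j=2\pi j/\ell$. For the finitely many $j\in\mathbb Z^m$ with $\varepsilon\le|\eta_j|<1$, let

$$
\phi_j(x)=\ell^{-m/2}\chi(x/\ell)\big(\cos\langle\eta_j,x\rangle+\sin\langle\eta_j,x\rangle\big).
$$

Periodization shows that the $\phi_j$ are orthonormal in $L_2(\mathbb R^m)$. The Fourier transform of $\phi_j$ consists of two rapidly decreasing bumps of width $1/\ell$, centered at $\pm\eta_j$. Hence the Euclidean seminorms satisfy $|\phi_j|_s^2-|\eta_j|^{2s}\to0$ as $\ell\to\infty$, uniformly in $j$.

Choose finitely many disjoint open sets of total $f_0$-mass at least $1-\varepsilon$. We require each to have compact closure inside $\{f_0>0\}$, and inside a chart where the eigenvalues of the metric matrix lie between $(1+\varepsilon)^{-1}$ and $1+\varepsilon$. In each chart take a grid of mesh $(1+\varepsilon)\ell h$, and keep the cubes contained in the corresponding open set. For a cube with lowest corner $q$, and for $\alpha=(q,j)$, put

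$$
\psi_\alpha(x)=h^{-m/2}\phi_j\Big(\frac{x-q}h\Big)\,(\det g(x))^{-1/4}.
$$

These $O(h^{-m})$ functions are orthonormal in $L_2(M)$. We claim that

$$
N(u)=O(h^{-s})\|u\|\ \text{ on their span},\qquad
h^{2s}N(\psi_\alpha)^2\le(1+\varepsilon)^s|\phi_j|_s^2+o(1), \tag{22}
$$

uniformly in $u$ and $\alpha$.

For integer $s$ and for the Laplacian, both statements follow by differentiation, since the cubes have disjoint interiors. For other $s$, the first statement follows from (5). For the second, pass to a subsequence along which the chart and $j$ are fixed and $q\to q_*$. The rescaled metrics $g(q+hx)$ converge smoothly on compact sets to the constant metric $g(q_*)$. So $C_{\psi_\alpha}(ht)$ converges for each $t$ to the corresponding flat correlation function, and the rescaled spectral measures converge weakly. Their moments of every even order are bounded, by the integer case. Hence their moments of order $2s$ converge. The limit of $h^{2s}N(\psi_\alpha)^2$ is at most $(1+\varepsilon)^s|\phi_j|_s^2$, by the bounds on $g(q_*)$. This proves (22).

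*Step 2: the prior.* Let $\zeta_\alpha$ be independent and identically distributed, with a smooth symmetric compactly supported density, variance one, and Fisher information at most $1+\varepsilon$. Such a law is obtained by smoothly truncating and rescaling a Gaussian. Put

$$
\vartheta_\alpha=\Big\{\frac{f_0(q)}n\big(|\eta_j|^{-s}-1\big)\Big\}^{1/2}\zeta_\alpha,\qquad
u=\sum_\alpha\vartheta_\alpha\psi_\alpha,\qquad
f_\vartheta=\Big(1-\int u\,dV_g\Big)f_0+u .
$$

Since $n^{-1/2}=O(h^{s+m/2})$, we have $\sup|u|=O(h^s)$. Moreover $u$ is supported in a fixed compact set on which $f_0$ is bounded away from zero. For large $n$, therefore, $f_\vartheta\in\mathcal P$ and $f_\vartheta=f_0(1+O(h^s))$, uniformly in $\vartheta$.

By (22) and convergence of the Riemann sums in $q$ and $j$,

$$
EN(u)^2=\sum_\alpha E\vartheta_\alpha^2\,N(\psi_\alpha)^2\le\frac{b_s+\delta}{nh^{2s+m}}=Q+\delta .
$$

Let $N(\cdot,\cdot)$ be the bilinear form associated with $N^2$, and let $\mathsf G$ be its Gram matrix on the $\psi_\alpha$. By (22), $\mathsf G$ has operator norm $O(h^{-2s})$. Consequently

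$$
\operatorname{Var}N(u)^2=O(n^{-2}\operatorname{tr}\mathsf G^2)=O(h^m),\qquad
EN(f_0,u)^2=O(n^{-1}h^{-2s})=O(h^m).
$$

Also $\int u\,dV_g=O(h^s)$. Since $N(f_0)^2+Q<L^2$, it follows that for small $\varepsilon$ and large $\ell$,

$$
P\{f_\vartheta\notin\Sigma(L)\}\to0 . \tag{23}
$$

*Step 3: the Bayes risk.* We use the following form of the van Trees inequality [11]. Suppose that a regular one-parameter model has Fisher information at most $\mathcal I$ per observation, and that a smooth compactly supported prior has Fisher information $\mathcal I_0$. Then every estimator of a smooth function $\Psi$ of the parameter has Bayes quadratic risk at least $(E\Psi')^2/(n\mathcal I+\mathcal I_0)$.

Apply this to $\vartheta_\alpha$, with the other coordinates fixed and $\Psi=\langle f_\vartheta,\psi_\alpha\rangle$. Here

$$
\frac{\partial f_\vartheta}{\partial\vartheta_\alpha}=\psi_\alpha-f_0\int\psi_\alpha\,dV_g,\qquad\int\psi_\alpha\,dV_g=O(h^{m/2}).
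$$

Thus $\Psi'=1+O(h^m)$, and we may take $\mathcal I=(1+o(1))/f_0(q)$. Also $\mathcal I_0\le(1+\varepsilon)/E\vartheta_\alpha^2$. For every estimator $\widehat f$, therefore,

$$
E\langle\widehat f-f_\vartheta,\psi_\alpha\rangle^2\ge\frac{1-o(1)}{1+\varepsilon}\,\frac{f_0(q)}n\,(1-|\eta_j|^s).
$$

Sum over $\alpha$ and use Bessel's inequality. Since $(2\pi)^{-m}\int(1-|\eta|^s)_+d\eta=a_s+b_s$, we obtain

$$
E\|\widehat f-f_\vartheta\|^2\ge\frac{a_s+b_s-\delta}{nh^m}=\Big(\frac{2s+m}mQ-\delta\Big)h^{2s}. \tag{24}
$$

Finally, project an arbitrary estimator onto the closed convex hull of the $f_\vartheta$ in $L_2(M)$. This does not increase its loss at any $f_\vartheta$, and it makes that loss $O(h^{2s})$. By (23), the parameters with $f_\vartheta\notin\Sigma(L)$ then contribute $o(h^{2s})$ to (24). This proves (21). □

**Proof of Theorem 4.** By Theorem 3, only the upper bound is needed. Fix $\varepsilon>0$. By (16) there is an $r>0$, smaller than the injectivity radius, such that $\theta(p,y)\ge(1+\varepsilon)^{-1}$ whenever $d(p,y)<r$. Choose an even positive definite function $\rho\in C_c^\infty(-r,r)$ with $\rho(0)=1$. Then $|\rho|\le1$, and $\rho$ is the characteristic function of a probability measure $\nu_*$ with all moments finite.

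Multiply each pilot kernel (2) by $\rho(d(p,y))$ and extend it by zero. Then (10) holds with an extra factor $1+\varepsilon$. In the proof of (11), $C_u$ is replaced by $C_u\rho$, and $\nu_u$ by $\nu_u*\nu_*$. For the order $s'$ of the pilot kernel in use, we have $|\tau+\tau'|^{2s'}\le(1+\varepsilon)|\tau|^{2s'}+C_\varepsilon|\tau'|^{2s'}$. Therefore (11) holds at every bandwidth, with $|u|_{s'}^2$ replaced by $(1+\varepsilon)|u|_{s'}^2+C\|u\|^2$. The constant $C$ does not depend on $u$ or the bandwidth.

For either choice of $N$, the argument for (17) now gives

$$
\|\Phi(y)\|^2\le(1+\varepsilon)a_sh^{-m},\qquad
\|u\|\le\|Au\|+(1+\varepsilon)\|Bu\|+C'h^s\|u\| .
$$

For small $h$ the last term can be absorbed, and we get

$$
\|u\|\le(1+\varepsilon)\|Au\|+(1+\varepsilon)^2\|Bu\| .
$$

Apply Lemma 3 to $(1+\varepsilon)A$ and $(1+\varepsilon)^2B$, and repeat the proof of Theorem 2. For all large $n$, this gives the bound of that theorem multiplied by $(1+\varepsilon)^4$. Now let $\varepsilon\to0$. □

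**Proof of Theorem 5.** Take for $M$ either a thin half-cylinder over a round sphere, closed by a smooth convex cap, or the product of a line and a small flat torus. In both cases $M$ contains a Riemannian product $(0,\infty)\times Y$, where $Y$ is compact and has arbitrarily small volume $w$. By Lemma 4, $L_0=0$.

Let $\phi\in C_c^\infty(0,1)$ be a probability density, and put

$$
f_i(t,y)=\frac{\phi(t/\ell-i)}{w\ell},\qquad i=0,1 .
$$

These densities have disjoint supports, and $\|f_i\|^2=\|\phi\|^2/(w\ell)$. Differentiation and (5) give $N(f_i)^2\le C/(w\ell^{2s+1})$, with $C$ independent of $w$ and $\ell$. Choose $\ell$ so that this bound equals $L^2$. Then $\|f_i\|^2=C^{-1}\|\phi\|^2L^2\ell^{2s}$, which tends to infinity as $w\to0$.

Both $f_0$ and $f_*=f_0+(f_1-f_0)/(2n)$ belong to $\Sigma(L)$. Their $n$-fold product measures are at total variation distance at most $1/2$, so the minimum of the two product densities has integral at least $1/2$. Also $\|\widehat f-f_0\|^2+\|\widehat f-f_*\|^2\ge\frac12\|f_0-f_*\|^2$ for every $\widehat f$. Hence

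$$
R_n(M,L)\ge\frac18\|f_0-f_*\|^2=\frac{\|f_0\|^2}{16n^2},
$$

and the right-hand side is unbounded as $w\to0$. □
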